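\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Continuity of Local Times for Markov Processes without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether the local times of a Markov process are jointly continuous is a classical problem. Necessary and sufficient conditions are known for L\'evy processes and for symmetric processes. In the general case, Eisenbaum and Kaspi showed that continuity of an associated Gaussian process is sufficient, and necessity was left open. We prove necessity, with no assumption of symmetry, duality or recurrence. The proof treats a trajectory as adaptively collected data read from independent tapes, and cuts all the tapes at a common length. For every finite irreducible chain, the same argument determines the expected time for all local times to reach a given level, with a sharp second-order term and an error bound that does not depend on the number of states.
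\end{abstract}

\section{Introduction}

The local time $L^x_t$ of a Markov process measures how long the process has spent at the point $x$ by time $t$. Local times are constructed one point at a time, but many of their uses require a field that is continuous in $(t,x)$. Brownian motion has such a field \citep{trotter}. Some other processes with a local time at every point do not \citep{gk}.

The boundary between the two behaviors is known for L\'evy processes \citep{bh,barlow} and for symmetric processes \citep{mr92}. In both cases, the local times are continuous exactly when a certain Gaussian process is. The first proof depends on translation invariance, and the second on an isomorphism theorem that requires symmetry. \citet{ek07} identified the natural Gaussian process for a general recurrent process and proved that its continuity is sufficient. They recorded the search for a necessary and sufficient condition as an open problem.

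We settle this problem by showing that the Gaussian condition is also necessary. The criterion applies in situations that the two classical theories leave out, such as:
\begin{enumerate}
\item jump processes whose kernel is neither symmetric nor translation invariant;
\item non-reversible chains on a countable set that accumulates at instantaneous states.
\end{enumerate}

Section \ref{sec:prelim} sets up the problem, and Section \ref{sec:results} states the criterion together with a quantitative counterpart. For any finite irreducible chain, the time $\tau_a$ at which all local times have reached $a$ satisfies
\[
\E\tau_a=a+\sqrt a\,w+O\big(a^{1/4}w^{3/2}+w^2\big),
\]
where $w$ is the expected maximum of the associated Gaussian process and the implied constant is universal. Section \ref{sec:examples} works through two examples. Complete proofs are in the Appendix.

\subsection{Related Work}

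Most work on the non-symmetric case goes through permanental processes, which replace squared Gaussian processes in the isomorphism theorem \citep{ek09}. \citet{mr13} give a majorizing measure condition that is sufficient for their continuity, and apply it to local times. \citet{mr17} give conditions under which they are unbounded. As far as we know, no necessary condition matching the sufficient one has been proved in general.

For finite chains, \citet{wz} introduced the blanket time, at which every state has received its share of visits up to a constant factor. \citet{dlp} proved that the blanket and cover times of a reversible chain are both of order $w^2$, and \citet{zhai} obtained sharp concentration of the cover time. These arguments use isomorphism theorems, so they require reversibility. \citet{cdl} study the time to visit every state $k$ times. Their bounds are tight for reversible chains and lose logarithmic factors otherwise.

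Our starting point comes from offline reinforcement learning. \citet{madhow} model adaptively logged transitions as being read from independent tapes, one for each state, action and time step, so that adaptivity affects only the \emph{frontier} reached on the tapes. They propose removing the adaptivity by keeping the same number of entries from every tape. We use this truncation to prove a lower bound. The continuous-time tape construction is the random time change representation of \citet{kurtz1}, and Lemma \ref{lem:tape} is an instance of multiparameter optional sampling \citep{kurtz2}.

We also use Talagrand's majorizing measure theorem and an interpolation through a smoothed maximum. Such interpolations, and the stability of softmax weights under small perturbations, appear in \citet{chatterjee} and \citet{cck}. Nested softmax functions are familiar from nested logit models and hierarchical spin glasses. The closest relative of our Lemma \ref{lem:compare} is Talagrand's comparison of Bernoulli and Gaussian suprema under $\ell_\infty$ control \citep{talbook}, which concerns symmetric variables and loses a constant factor.

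\subsection{Novel Contributions}

The main contribution is the implication from continuous local times to a continuous Gaussian process. It rests on two observations.

First, up to a bounded error, the centered local times are a \emph{linear} function of the noise that has been read from the tapes. Cutting the tapes at a common length is a conditional expectation, so it can only decrease an expected maximum. This bounds the fluctuations of local times from below by those of a sum of independent Poisson variables, and it takes the place of the isomorphism theorem.

Second, the jumps of this Poisson sum are bounded by the \emph{square} of the Gaussian distance. This allows us to compare its maximum with the Gaussian maximum, with leading constant one, through a softmax whose temperatures follow Talagrand's partitions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symbols, notation, and Markov chain basics}\label{sec:basics}

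The letters $c,C$ denote positive universal constants that may change from line to line. For a vector $z$, put $\osc z=\max_xz_x-\min_xz_x$.

Let $X$ be an irreducible continuous-time chain on a finite set $V$ with $|V|\ge2$. It has generator $Q=(q_{ij})$, stationary law $\pi$, and an arbitrary fixed starting state. An \emph{edge} is a pair $e=(i,j)$ with $i\ne j$ and $q_{ij}>0$, and its weight is $c_e=\pi_iq_{ij}$. The local times are
\[
\ell_x(t)=\frac1{\pi_x}\int_0^t\mathbf 1\{X_s=x\}\,ds .
\]
For $a>0$, define
\[
\sigma_a=\inf\{t:\max_x\ell_x(t)\ge a\},\qquad \tau_a=\inf\{t:\min_x\ell_x(t)\ge a\}.
\]
Since $\sum_x\pi_x\ell_x(t)=t$, we have $\sigma_a\le a\le\tau_a$. Irreducibility gives $\E\tau_a<\infty$.

Let $H(x,y)$ be the expected time to reach $y$ from $x$, with $H(x,x)=0$. The commute time is $\kappa(x,y)=H(x,y)+H(y,x)$. For $S\subseteq V$, put $\Delta(S)=\max_{x,y\in S}\kappa(x,y)$. There is a centered Gaussian vector $\eta$ with
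\[
\E(\eta_x-\eta_y)^2=2\kappa(x,y)
\]
(Lemma \ref{lem:geometry}). We write $w(S)=\E\max_{x\in S}\eta_x$ and $w=w(V)$.

\subsection{Motivation and Problem Setup}\label{sec:setup}

Now let $X$ be a Borel right process, possibly with finite lifetime, started from a law $\nu$. Put $T_y=\inf\{t>0:X_t=y\}$ and $\psi(x,y)=\E_xe^{-T_y}$. Let $K$ be a set of states, equipped with a metric $\rho$ that makes it compact.

\begin{assumption}[Existence of local times]\label{ass}
Every $x\in K$ satisfies $\Pr_x[T_x=0]=1$ and $\Pr_\nu[T_x<\infty]>0$.
\end{assumption}

The first condition says that $x$ is regular for itself. It yields a continuous additive functional $L^x$ supported on $\{x\}$, unique up to a constant, whose $1$-potential is a multiple of $\psi(\cdot,x)$ \citep{bg,sharpe}. We choose the constant so that
\begin{equation}\label{eq:norm}
\E_\nu\int_0^\infty e^{-t}\,dL^x_t=1 .
\end{equation}
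This loses nothing: if any choice of constants makes the local times jointly continuous, then this one does (Appendix \ref{app:norm}). Put
\[
u(x,y)=\E_x\int_0^\infty e^{-t}\,dL^y_t=\psi(x,y)\,u(y,y).
\]

\begin{definition}[Associated Gaussian process]
$G=(G_x)_{x\in K}$ is the centered Gaussian process with covariance $u(x,y)+u(y,x)$. For $U\subseteq K$, let $w(U)$ be the supremum of $\E\max_{x\in S}G_x$ over finite $S\subseteq U$.
\end{definition}

Lemma \ref{lem:trace} shows that this kernel is positive semidefinite, and that the two uses of $w(\cdot)$ agree. The process $G$ is the analogue, for $X$ killed at rate one and restarted from $\nu$, of the process introduced by \citet{ek07}.

\subsection{Our comparison process}\label{sec:Z}

Return to a finite chain. Let $(N_e)$ be independent Poisson processes on $[0,\infty)$ with rates $c_e$. The \emph{tape} of state $i$ consists of the processes $N_{(i,j)}$. While the chain is at $i$, a head moves along this tape at speed $1/\pi_i$. When the head meets a point of $N_{(i,j)}$, the chain jumps to $j$, and the head waits for the next visit to $i$. This constructs the chain with generator $Q$. The frontier at time $t$, meaning the vector of head positions, is exactly $\ell(t)$.

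For an edge $e=(i,j)$, put $f_x(e)=H(j,x)-H(i,x)$ and $\tilde N_e(s)=N_e(s)-c_es$. Define
\[
M_x(t)=\sum_{e=(i,j)}f_x(e)\,\tilde N_e(\ell_i(t)),\qquad
Z_x(a)=\sum_ef_x(e)\,\tilde N_e(a).
\]
Thus $M$ sums the noise up to the adaptive frontier, and $Z$ sums it up to a flat one.

\section{Theoretical Results}\label{sec:results}

\subsection*{A Necessary and Sufficient Condition for Continuity}

Let $U(o,r)$ be the closed ball of radius $r$ about $o$ in $(K,\rho)$.

\begin{theorem}[Continuity of local times]\label{thm:main}
Under Assumption \ref{ass} and the normalization \eqref{eq:norm}, the following are equivalent.
\begin{enumerate}
\item[(a)] Under $\Pr_\nu$, the field $(L^x_t)$ has a version that is continuous on $[0,\infty)\times K$.
\item[(b)] $G$ has a version that is continuous on $K$.
\item[(c)] $\lim_{r\to0}w(U(o,r))=0$ for every $o\in K$.
\end{enumerate}
\end{theorem}

The new implication is (a)$\Rightarrow$(c). The equivalence of (b) and (c) is classical, and (b)$\Rightarrow$(a) is due, in their setting, to \citet{ek07}. We prove these implications too, so that all three hold under the same hypotheses.

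When the potential is continuous, the criterion can be read off from hitting times. Define the metric
\[
d(x,y)=\sqrt{1-\psi(x,y)\psi(y,x)},
\]
which already appears in the classical sufficient conditions \citep{bg,gk}.

\begin{corollary}[Criterion in terms of hitting times]\label{cor:metric}
Suppose the points of $K$ are regular for themselves, and the local times are normalized in any way that makes $u$ continuous and strictly positive on $K\times K$. Start $X$ at any point of $K$. Then $(L^x_t)$ has a continuous version on $[0,\infty)\times K$ if and only if some probability measure $\mu$ on $K$ satisfies
\begin{equation}\label{eq:mm}
\lim_{\delta\to0}\ \sup_{x\in K}\int_0^\delta\sqrt{\log\frac1{\mu\{y:d(x,y)\le r\}}}\;dr=0 .
\end{equation}
\end{corollary}

\subsection*{Sharp Bounds for Finite Chains}

\begin{theorem}[Time to reach a common level]\label{thm:finite}
For every finite irreducible chain, every starting state and every $a>0$,
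\[
\big|\E\tau_a-a-\sqrt a\,w\big|\le C\big(a^{1/4}w^{3/2}+w^2\big).
\]
\end{theorem}

For a fixed chain and $a\to\infty$, the term $\sqrt a\,w$ is what the central limit theorem predicts. The theorem says that this prediction is accurate as soon as $a\gg w^2$, however many states there are. In particular, it locates the following version of the blanket threshold.

\begin{corollary}[Blanket threshold]\label{cor:blanket}
Let $a_\delta=\inf\{a>0:\max_x\E_x\tau_a\le(1+\delta)a\}$. There is a universal $\delta_0>0$ such that, for every finite irreducible chain and every $0<\delta\le\delta_0$,
\[
\Big|\frac{a_\delta}{w^2/\delta^2}-1\Big|\le C\sqrt\delta .
\]
\end{corollary}

\subsection{Proof sketches}

The sum defining $M$ telescopes, and gives $M_x(t)=t-\ell_x(t)$ up to an error of at most $\Delta(V)\le4w^2$. By time $\tau_a$, every tape has been read at least as far as $a$, and the noise read beyond $a$ has conditional mean zero. By time $\sigma_a$, no tape has been read beyond $a$, and the unread noise has conditional mean zero. Hence, for convex $\Phi$,
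\[
\E\Phi(M(\sigma_a))\le\E\Phi(Z(a))\le\E\Phi(M(\tau_a)).
\]
This is proved in Appendix \ref{app:tape}.

Appendix \ref{app:compare} shows that $\E\max_xZ_x(a)$ is close to $\sqrt a\,w$. We approximate the maximum to within $O(w^2/\eps)$ by a smooth function whose second derivatives change by a factor of at most $e^{\eps}$ across any jump of $Z$. The Poisson and Gaussian generators then act almost identically on this function. Together, these two steps give Theorem \ref{thm:finite} (Appendix \ref{app:finite}).

For Theorem \ref{thm:main}, we watch the process on a finite subset $S$ of a small ball. If the local times are continuous, they are nearly equal on $S$ at time $\tau_1$, uniformly in $S$. The right-hand inequality above then makes $\E\max_SZ_x(1)$ small, and the comparison makes $w(S)$ small. The details are in Appendix \ref{app:main}.

\section{Examples}\label{sec:examples}

\subsection{The directed cycle}

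Let the chain move around a cycle of length $n$ in one direction at unit rate. Then $\kappa(x,y)=n$ for all $x\ne y$, so $w\sim\sqrt{2n\log n}$. Write $N_x$ for the Poisson process of the edge leaving $x$. Since $f_x$ equals $n-1$ on that edge and $-1$ on all others,
\[
\E\max_xZ_x(a)=n\,\E\max_xN_x(a)-a .
\]
State $x$ reaches level $a$ during visit number $N_x(a)+1$. So the chain needs $\max_xN_x(a)$ laps, up to one lap, and cutting the tapes loses almost nothing.

The expected cover time here is $n-1$, which is much smaller than $w^2$. Thus the lower bound on cover times in \citet{dlp} fails without reversibility, although Theorem \ref{thm:finite} holds.

\subsection{A logarithmic threshold}

In Corollary \ref{cor:metric}, take $K=[0,1]$. Suppose that $d(x,y)^2$ lies between two constant multiples of $(\log(e/|x-y|))^{-\alpha}$, where $\alpha>0$. If $\alpha>1$, Lebesgue measure satisfies \eqref{eq:mm}. If $\alpha\le1$, then for small $r$ there are $m$ disjoint $d$-balls of radius $r$, with $\log m$ at least a constant multiple of $r^{-2}$. One of them has $\mu$-mass at most $1/m$, so \eqref{eq:mm} fails for every $\mu$. The local times of any such process are therefore jointly continuous if and only if $\alpha>1$.

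\section{Conclusion and Future Work}

The Gaussian criterion for continuity of local times does not depend on symmetry. Cutting the tapes at a common length supplies the lower bound that isomorphism theorems supply in the symmetric case.

Our estimates are sharp when the fluctuations of the local times are small compared with their level. Two questions outside this regime are not answered here. One is whether bounded local times force $G$ to be bounded. The other is how to characterize the cover time of a non-reversible chain up to a constant factor. The directed cycle shows that $w^2$ is not the answer to the second.

\newpage
\section*{Appendix}
\appendix

\section{Gaussian suprema and concentration inequalities}

The canonical distance of a centered Gaussian process $\eta$ is $(\E(\eta_x-\eta_y)^2)^{1/2}$.

\begin{lemma}[Majorizing measures; \citealp{tal87,talbook}]\label{lem:tal}
Let $\eta$ be a centered Gaussian process on a set $S$, equipped with its canonical distance.
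\begin{enumerate}
\item[(i)] If $S$ is finite, there are successively finer partitions $\mathcal A_0=\{S\},\mathcal A_1,\dots$ with $|\mathcal A_n|\le2^{2^n}$ such that
\[
\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(x)\le C\,\E\max_S\eta\qquad\text{for all }x\in S,
\]
where $A_n(x)$ is the cell of $\mathcal A_n$ containing $x$.
\item[(ii)] If $S$ is compact, then $\eta$ has a continuous version if and only if some probability measure on $S$ satisfies \eqref{eq:mm} for the canonical distance.
\end{enumerate}
\end{lemma}

\begin{lemma}[Poisson concentration; \citealp{rb}]\label{lem:conc}
Let $Y=\max_g|\sum_eg(e)\tilde N_e(b)|$, where $g$ ranges over finitely many functions with $|g|\le\Lambda$ and $b\sum_ec_eg(e)^2\le v$. Then for all $s>0$,
\[
\Pr\big[Y\ge2\E Y+C\sqrt{vs}+C\Lambda s\big]\le e^{-s}.
\]
\end{lemma}

By Gaussian concentration, the same bound holds with $\Lambda=0$ for the largest absolute value of finitely many centered, jointly Gaussian variables with variances at most $v$. Integrating the tails, for variables $Y,Y_1,\dots,Y_m$ of either kind we obtain
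\begin{align}
\E Y^2&\le C\big((\E Y)^2+v+\Lambda^2\big),\label{eq:second}\\
\E\max_{k\le m}Y_k&\le2\max_k\E Y_k+C\sqrt{v\log(2m)}+C\Lambda\log(2m).\label{eq:union}
\end{align}

\section{The Tape View of Local Times}\label{app:tape}

Appendices \ref{app:tape}--\ref{app:finite} concern a finite chain, constructed as in Section \ref{sec:Z}. We will use the identity
\begin{equation}\label{eq:poisson}
\big(QH(\cdot,x)\big)(i)=-1+\frac{\mathbf 1\{i=x\}}{\pi_x}.
\end{equation}
For $i\ne x$ this is first-step analysis. The value at $i=x$ then follows from $\pi Q=0$.

\begin{lemma}\label{lem:geometry}
For all $x,y\in V$,
\[
\sum_ec_e\big(f_x(e)-f_y(e)\big)^2=2\kappa(x,y),\qquad \max_e|f_x(e)-f_y(e)|\le\kappa(x,y).
\]
Hence we may take $\eta_x=\sum_e\sqrt{c_e}\,f_x(e)\,\xi_e$ with independent standard normal $\xi_e$. Moreover, $\Delta(S)\le4w(S)^2$ for all $S\subseteq V$.
\end{lemma}

\begin{proof}
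Let $g=H(\cdot,x)-H(\cdot,y)$, so that $f_x(e)-f_y(e)=g(j)-g(i)$ for $e=(i,j)$. By the triangle inequality for hitting times, $g$ takes values in $[-H(x,y),H(y,x)]$. This interval has length $\kappa(x,y)$, which gives the second claim. By stationarity and \eqref{eq:poisson},
\[
\sum_{e=(i,j)}c_e(g(j)-g(i))^2=-2\sum_i\pi_ig(i)(Qg)(i)=2\big(g(y)-g(x)\big)=2\kappa(x,y).
\]
Finally, for $x,y\in S$ we have $w(S)\ge\frac12\E|\eta_x-\eta_y|\ge\frac12\sqrt{\kappa(x,y)}$.
\end{proof}

\begin{lemma}\label{lem:identity}
$M$ is a martingale, and
\begin{equation}\label{eq:M}
M_x(t)=t-\ell_x(t)+H(X_t,x)-H(X_0,x).
\end{equation}
In particular,
\begin{equation}\label{eq:Mdiff}
\big|\big(M_x(t)-M_y(t)\big)+\big(\ell_x(t)-\ell_y(t)\big)\big|\le\kappa(x,y).
\end{equation}
\end{lemma}

\begin{proof}
$N_e(\ell_i(t))$ counts the jumps along $e=(i,j)$ up to time $t$. So $\sum_ef_x(e)N_e(\ell_i(t))$ telescopes to $H(X_t,x)-H(X_0,x)$. By \eqref{eq:poisson},
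\[
\sum_{e=(i,j)}f_x(e)c_e\ell_i(t)=\sum_i\pi_i\ell_i(t)\big(QH(\cdot,x)\big)(i)=\ell_x(t)-t.
\]
This proves \eqref{eq:M} and identifies $M_x$ as the Dynkin martingale of $H(\cdot,x)$. The left side of \eqref{eq:Mdiff} is $|g(X_t)-g(X_0)|$, with $g$ as in the previous proof.
\end{proof}

Stopping $M_x$ when the chain reaches a state $o\neq y$ gives the standard formula
\begin{equation}\label{eq:green}
\E_y\ell_x(T_o)=H(y,o)+H(o,x)-H(y,x).
\end{equation}

Let $(\mathcal F_t)$ be the filtration of the chain, and let $\mathcal G_a=\sigma(N_e(s):s\le a,\ \text{all }e)$.

\begin{lemma}[Cutting and completing the tapes]\label{lem:tape}
Let $a>0$, and let $\theta\le\sigma_a$ be a stopping time of the chain. Then
\[
\E[M(\tau_a)\mid\mathcal G_a]=Z(a),\qquad \E[Z(a)\mid\mathcal F_\theta]=M(\theta).
\]
Consequently, every convex $\Phi:\R^V\to\R$ satisfies
\[
\E\Phi(M(\theta))\le\E\Phi(Z(a))\le\E\Phi(M(\tau_a)).
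\]
\end{lemma}

\begin{proof}
By linearity it suffices to treat one edge $e=(i,j)$. Let $\mathcal H_s$ be generated by tape $i$ up to position $s$ together with all the other tapes in full. We take the complete, right-continuous version of this filtration. Then $\tilde N_e$ is an $(\mathcal H_s)$-martingale with predictable quadratic variation $c_es$.

Put $t_s=\inf\{t:\ell_i(t)>s\}$. Up to time $t_s$, the chain reads tape $i$ only on $[0,s]$, so $\mathcal F_{t_s}\subseteq\mathcal H_s$. For any finite stopping time $\theta'$ of the chain and any event $E\in\mathcal F_{\theta'}$,
\[
E\cap\{\ell_i(\theta')\le s\}=E\cap\{\theta'\le t_s\}\in\mathcal F_{t_s}\subseteq\mathcal H_s .
\]
Therefore $\ell_i(\theta')$ is an $(\mathcal H_s)$-stopping time, and $\mathcal F_{\theta'}\subseteq\mathcal H_{\ell_i(\theta')}$.

First take $R=\ell_i(\tau_a)$. Then $R\ge a$ and $\E R\le\E\tau_a/\pi_i<\infty$, so $\tilde N_e$ stopped at $R$ is bounded in $L^2$. Optional sampling gives $\E[\tilde N_e(R)\mid\mathcal H_a]=\tilde N_e(a)$. Since $\mathcal G_a\subseteq\mathcal H_a$ and $\tilde N_e(a)$ is $\mathcal G_a$-measurable, the first identity follows.

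Next take $R=\ell_i(\theta)\le a$. Optional sampling gives $\E[\tilde N_e(a)\mid\mathcal H_R]=\tilde N_e(R)$. Since $\mathcal F_\theta\subseteq\mathcal H_R$ and $\tilde N_e(R)$ is $\mathcal F_\theta$-measurable, the second identity follows. The last claim is Jensen's inequality.
\end{proof}

\section{Comparison with the Gaussian Maximum}\label{app:compare}

\begin{lemma}\label{lem:compare}
For every nonempty $S\subseteq V$, every $a>0$, every $\eps\in(0,1]$ and either choice of sign,
\[
\Big|\E\max_{x\in S}\big(\pm Z_x(a)\big)-\sqrt a\,w(S)\Big|\le\eps\sqrt a\,w(S)+\frac{C\,w(S)^2}{\eps}.
\]
\end{lemma}

\begin{proof}
We may assume $|S|\ge2$.

\emph{Step 1: a nested softmax.} Lemma \ref{lem:tal}(i) gives partitions $(\mathcal A_n)$ of $S$ with
\[
\sum_n2^{n/2}\Delta(A_n(x))^{1/2}\le\gamma:=Cw(S)\qquad\text{for all }x\in S.
\]
Since $\kappa>0$ off the diagonal, the cells are eventually singletons. Form a finite tree with root $S$ as follows. A singleton is a leaf. Any other node $A$ at depth $n$ has as its children the cells of $\mathcal A_{n+1}$ contained in it. There may be only one child, and nodes at different depths are regarded as distinct. For an internal node $A$ at depth $n$, put
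\[
\beta_A=\frac{\eps}{\gamma}\cdot\frac{2^{n/2}}{\Delta(A)^{1/2}}.
\]
These numbers increase along each branch. Such a node has $m_A\le2^{2^{n+1}}$ children. Summing over the internal nodes of any branch therefore gives
\begin{equation}\label{eq:branch}
\sum_A\beta_A\Delta(A)\le\eps,\qquad \sum_A\frac{\log m_A}{\beta_A}\le\frac{2\gamma^2}{\eps}.
\end{equation}
For $z\in\R^S$, define recursively
\[
F_{\{x\}}(z)=z_x,\qquad F_A(z)=\frac1{\beta_A}\log\sum_{B\text{ child of }A}e^{\beta_AF_B(z)},
\]
and let $F$ be the function at the root. It is smooth, and its derivatives of orders one to three are bounded. By \eqref{eq:branch},
\begin{equation}\label{eq:approx}
\max_xz_x\le F(z)\le\max_xz_x+2\gamma^2/\eps .
\end{equation}

\emph{Step 2: the second derivative.} For a child $B$ of $A$, put $p_z(B\mid A)=e^{\beta_A(F_B(z)-F_A(z))}$. Multiplying along branches defines a probability measure $p_z$ on $S$. Let $\partial_h$ denote differentiation in the direction $h\in\R^S$. Induction from the leaves gives $\partial_hF_A=\E_{p_z}[h\mid A]$ and
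\[
\partial_h^2F_A=\sum_Bp_z(B\mid A)\,\partial_h^2F_B+\beta_A\Var_{B\sim p_z(\cdot\mid A)}\big(\E_{p_z}[h\mid B]\big).
\]
Put
\[
W_A(z)=p_z(A)\Var_{p_z}(h\mid A)=\min_{s\in\R}\sum_{x\in A}p_z(x)(h_x-s)^2,
\]
which vanishes at the leaves. Unrolling the recursion and using the law of total variance, we get
\begin{equation}\label{eq:hess}
\partial_h^2F(z)=\sum_A\beta_A\Big(W_A(z)-\sum_{B\text{ child of }A}W_B(z)\Big)=\sum_A(\beta_A-\beta_{A^-})\,W_A(z).
\end{equation}
Here $A$ ranges over internal nodes, $A^-$ is the parent of $A$, and $\beta_{A^-}=0$ at the root. All coefficients in the last sum are nonnegative.

\emph{Step 3: stability.} Suppose $|h_x-h_y|\le\kappa(x,y)$ for all $x,y\in S$, and let $t\in[0,1]$. Each $F_A$ depends only on the coordinates in $A$, is nondecreasing in them, and commutes with adding a constant. So when $z$ moves to $z+th$, both $F_A$ and the function $F_B$ of any child change by amounts in $[t\min_Ah,\ t\max_Ah]$. Thus $\log p_z(B\mid A)$ changes by at most $\beta_A\Delta(A)$.

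By \eqref{eq:branch}, every $p_z(x)$ is multiplied by a factor in $[e^{-\eps},e^\eps]$. The same is true of every $W_A$, by its formula as a minimum, and then of $\partial_h^2F$, by \eqref{eq:hess}. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{e^{-\eps}}2\,\partial_h^2F(z)\le F(z+h)-F(z)-\partial_hF(z)\le\frac{e^{\eps}}2\,\partial_h^2F(z).
\end{equation}

\emph{Step 4: interpolation.} By Lemma \ref{lem:geometry}, inequality \eqref{eq:taylor} applies to each vector $h_e=(\pm f_x(e))_{x\in S}$. Take $\eta$ independent of the tapes, fix $\lambda>0$, and put
\[
Y_s=\pm Z(s)+\sqrt{\lambda(a-s)}\,\eta,\qquad 0\le s\le a .
\]
The Poisson generator and Gaussian integration by parts give, for $0<s<a$,
\[
\frac{d}{ds}\E F(Y_s)=\sum_ec_e\,\E\Big[F(Y_s+h_e)-F(Y_s)-\partial_{h_e}F(Y_s)-\frac\lambda2\,\partial_{h_e}^2F(Y_s)\Big].
\]
By \eqref{eq:taylor}, this is nonnegative for $\lambda=e^{-\eps}$ and nonpositive for $\lambda=e^{\eps}$. Hence
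\[
\E F\big(e^{-\eps/2}\sqrt a\,\eta\big)\le\E F(\pm Z(a))\le\E F\big(e^{\eps/2}\sqrt a\,\eta\big).
\]
Now use \eqref{eq:approx} and $|e^{\pm\eps/2}-1|\le\eps$.
\end{proof}

\begin{lemma}\label{lem:consequences}
For every nonempty $S\subseteq V$ and every $b>0$,
\begin{align}
\E\max_{x\in S}Z_x(1)&\ge c\min\{w(S),1\},\label{eq:lower}\\
\E\max_{x,y\in S}|Z_x(b)-Z_y(b)|&\le C\big(\sqrt b\,w(S)+w(S)^2\big),\label{eq:upper}\\
\E\big(\osc\ell(\sigma_b)\big)^2&\le C\big(b\,w^2+w^4\big).\label{eq:osc}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:lower}, assume $|S|\ge2$ and let $k=\lceil C_1w(S)^2\rceil$, with $C_1$ a large constant. Lemma \ref{lem:compare} with $\eps=1/2$ gives $\E\max_SZ_x(k)\ge\sqrt k\,w(S)/4$. Since $Z(k)$ is a sum of $k$ copies of $Z(1)$, the left side is at most $k\,\E\max_SZ_x(1)$. So $\E\max_SZ_x(1)\ge w(S)/(4\sqrt k)$, which proves \eqref{eq:lower}.

Inequality \eqref{eq:upper} is Lemma \ref{lem:compare} with $\eps=1$, summed over the two signs.

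For \eqref{eq:osc}, apply \eqref{eq:second} to $Y=\osc Z(b)$, with $v=2b\Delta(V)$ and $\Lambda=\Delta(V)\le4w^2$. By \eqref{eq:upper}, this gives $\E Y^2\le C(bw^2+w^4)$. The function $(\osc z)^2$ is convex, so Lemma \ref{lem:tape} gives the same bound for $\osc M(\sigma_b)$. Finally, $\osc\ell\le\osc M+\Delta(V)$ by \eqref{eq:Mdiff}.
\end{proof}

\section{Proof of the Bounds for Finite Chains}\label{app:finite}

\subsection{Proof of Theorem \ref{thm:finite}}

\emph{A crude bound.} Let $b=2a+C_2w^2$, with $C_2$ a large constant. By \eqref{eq:osc}, from any starting state, $\osc\ell(\sigma_b)\le b/2$ with probability at least $1/2$. On this event $\tau_a\le\sigma_b\le b$. Repeating in blocks of length $b$ gives
\begin{equation}\label{eq:crude}
\E\tau_a\le2b\le C(a+w^2).
\end{equation}
Since $\tau_a\ge a$, this proves the theorem when $a\le w^2$.

Assume from now on that $a>w^2$, and put $\eps=(w^2/a)^{1/4}<1$. Then
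\[
\eps\sqrt a\,w=w^2/\eps=a^{1/4}w^{3/2},\qquad \eps a\ge w^2 .
\]

\emph{Lower bound.} By \eqref{eq:M}, $M_x(\tau_a)\le\tau_a-a+\Delta(V)$ for every $x$. Lemmas \ref{lem:tape} and \ref{lem:compare} give
\[
\E\tau_a-a\ge\E\max_xZ_x(a)-4w^2\ge\sqrt a\,w-Ca^{1/4}w^{3/2}.
\]

\emph{Upper bound.} Let $b=(1+\eps)a$ and $\theta=\min\{\tau_a,\sigma_b\}$. Some state has $\ell_x(\theta)\le a$, so $\max_xM_x(\theta)\ge\theta-a-\Delta(V)$. The same two lemmas give
\[
\E\theta-a\le\E\max_xZ_x(b)+4w^2\le\sqrt a\,w+Ca^{1/4}w^{3/2}.
\]
Put $R=\osc\ell(\sigma_b)$. If $\theta<\tau_a$, then $\theta=\sigma_b$ and $R>\eps a$, and every local time is at least $a-R$ at that moment. By the strong Markov property, \eqref{eq:crude} and \eqref{eq:osc},
\[
\E[\tau_a-\theta]\le C\,\E\big[(R+w^2)\mathbf 1\{R>\eps a\}\big]\le\frac{C\,\E R^2}{\eps a}\le\frac{Cw^2}{\eps}.
\]
Adding the last two displays completes the proof. \qed

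\subsection{Proof of Corollary \ref{cor:blanket}}

Put $T(a)=\max_x\E_x\tau_a$ and $s=w/\sqrt a$. Call $a$ \emph{admissible} if $T(a)\le(1+\delta)a$. By Theorem \ref{thm:finite},
\[
T(a)/a-1=s\big(1+O(\sqrt s)\big)\qquad\text{for }s\le1 .
\]
Choose a universal $s_0\le1$ such that this is at least $s/2$ whenever $s\le s_0$, and take $\delta_0<s_0/4$.

The strong Markov property gives $T(ka)\le kT(a)$ for integers $k\ge1$. So multiples of an admissible level are admissible. If an admissible level had $s>s_0$, one of its multiples would have $s\in[s_0/2,s_0]$, forcing $\delta\ge s_0/4$. Thus every admissible level has $s\le s_0$, hence $s\le2\delta$, and hence $s\le\delta(1+C\sqrt\delta)$. Conversely, for $C$ large and $\delta_0$ small, the level with $s=\delta(1-C\sqrt\delta)$ is admissible. \qed

\section{Proof of the Continuity Criterion}\label{app:main}

\subsection{Reduction to finite chains}

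Take independent copies $X^{(1)},X^{(2)},\dots$ of $X$ under $\Pr_\nu$. Independently, take exponential variables $\chi_k,\zeta_k$ ($k\ge1$) with mean one. Build a process $\hat X$ in cycles: in cycle $k$ it waits at a new state $*$ for time $\chi_k$, and then follows $X^{(k)}$ for time $\zeta_k$.

For $x\in K$, let $\hat L^x_t$ be the local time at $x$ accumulated by time $t$. Let $\hat L^*_t$ be the time spent waiting. By \eqref{eq:norm}, each of these gains mean one per cycle. Set $G_*=0$.

\begin{lemma}\label{lem:trace}
Let $S\subseteq K$ be finite and nonempty. Put $V=S\cup\{*\}$ and $I_t=|V|^{-1}\sum_{x\in V}\hat L^x_t$. The time change of $\hat X$ by the right-continuous inverse of $I$ is an irreducible chain on $V$. Its local times satisfy $\ell_x(I_t)=\hat L^x_t$ for all $t$, and $(\eta_x-\eta_*)_{x\in S}$ has covariance $u(x,y)+u(y,x)$.
\end{lemma}

\begin{proof}
We use the time change theorem: a right process, time-changed by the inverse of a continuous additive functional, is a right process on the fine support of that functional \citep[\S65]{sharpe}. Apply it to $X$ killed at rate one and to the functional $|V|^{-1}\sum_{x\in S}L^x$, whose fine support is $S$. The result is a right-continuous Markov process on a finite set, and hence a chain with killing. From $x$, its expected total time at $y$ is $u(x,y)/|V|<\infty$.

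Joining independent copies of this chain by exponential waits at $*$ gives a chain on $V$. A copy that never reaches $S$ simply prolongs the wait. Every state leads to $*$, and by Assumption \ref{ass}, $*$ leads to every state.

Since $d\hat L^x$ is carried by the times at which $\hat X=x$, the chain has spent time $\hat L^x_t/|V|$ at $x$ by time $I_t$. These times have the same mean per cycle, so $\pi$ is uniform by the law of large numbers. Hence $\ell_x(I_t)=\hat L^x_t$, and $\E_x\ell_y(T_*)=u(x,y)$. By \eqref{eq:green},
\[
u(x,y)+u(y,x)=\kappa(x,*)+\kappa(y,*)-\kappa(x,y)=\E(\eta_x-\eta_*)(\eta_y-\eta_*).\qedhere
\]
\end{proof}

In particular, for $x,y\in K$ the commute time does not depend on $S$:
\begin{equation}\label{eq:kappa}
\kappa(x,y)=\tfrac12\E(G_x-G_y)^2=u(x,x)+u(y,y)-u(x,y)-u(y,x).
\end{equation}

\subsection{Proof that (a) implies (c)}

Use the continuous version of the local times in every cycle, so that $\hat L$ is continuous on $[0,\infty)\times K$. For each fixed $x$, this version is indistinguishable from the original, so Lemma \ref{lem:trace} still applies. Fix $o\in K$.

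\emph{Step 1: $\kappa(x,o)\to0$ as $x\to o$.} Let $t_0=\inf\{t:\hat L^o_t>0\}$ and $t_1=\inf\{t:\hat L^o_t=1\}$. For $x\ne o$, consider the chain for $S=\{o,x\}$, from its first visit to $o$. The local time it gains at $o$ before it next visits $x$ is a geometric sum of exponential variables, and so is exponential. By \eqref{eq:green}, its mean is $\kappa(x,o)$. Therefore
\[
e^{-1/\kappa(x,o)}\le\Pr\big[\hat L^x_{t_1}=\hat L^x_{t_0}\big].
\]
By continuity, $\hat L^x_{t_1}-\hat L^x_{t_0}\to1$ almost surely as $x\to o$. So the right side tends to zero.

\emph{Step 2: a time by which all nearby tapes are read up to level one.} Let $L^{(k),x}$ be the local times of $X^{(k)}$. Since $\E L^{(k),o}_{\zeta_k}=1$, continuity gives an $r_0>0$ for which the i.i.d.\ variables
\[
m_k=\min_{x\in U(o,r_0)}L^{(k),x}_{\zeta_k}
\]
are positive with positive probability. Let $J$ be the first $n$ with $\sum_{k\le n}m_k\ge1$ and $\sum_{k\le n}\chi_k\ge1$. Let $\bar t$ be the end of cycle $J$. Then $\E J<\infty$, and Wald's identity gives $\E\hat L^o_{\bar t}=\E J$. For $r\le r_0$, put
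\[
Y_r=\max_{t\le\bar t}\ \max_{x\in U(o,r)}\big(\hat L^o_t-\hat L^x_t\big).
\]
We have $0\le Y_r\le\hat L^o_{\bar t}$. Also $Y_r\to0$ almost surely as $r\to0$, by uniform continuity on $[0,\bar t]\times K$. Dominated convergence gives $\E Y_r\to0$.

\emph{Step 3: cutting the tapes.} Let $S\subseteq U(o,r)$ be any finite set containing $o$, and consider its chain. By the choice of $J$, we have $\tau_1\le I_{\bar t}$. Since $I$ is continuous, $\tau_1=I_t$ for some $t\le\bar t$. Apply in turn \eqref{eq:lower} with $\E Z_o(1)=0$, then Lemma \ref{lem:tape}, and then \eqref{eq:Mdiff}:
\begin{align*}
c\min\{w(S),1\}&\le\E\max_{x\in S}\big(Z_x(1)-Z_o(1)\big)\\
&\le\E\max_{x\in S}\big(M_x(\tau_1)-M_o(\tau_1)\big)
\le\E Y_r+\sup_{x\in U(o,r)}\kappa(x,o).
\end{align*}
The right side does not depend on $S$, and it tends to zero with $r$ by Steps 1 and 2. Hence $w(U(o,r))\to0$. \qed

\subsection{Proof that (b) and (c) are equivalent}

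If $G$ is continuous on the compact set $K$, then $\sup_K|G|$ is integrable, as is every almost surely finite Gaussian supremum. Dominated convergence gives
\[
w(U(o,r))\le\E\sup_{x\in U(o,r)}(G_x-G_o)\to0 .
\]

Conversely, assume (c). For finite $S\subseteq K$ and $\delta>0$, define the convex function
\[
\Phi_\delta(z)=\max\{|z_x-z_y|:x,y\in S,\ \rho(x,y)\le\delta\}.
\]
Also put $\bar\kappa(\delta)=\sup\{\kappa(x,y):x,y\in K,\ \rho(x,y)\le\delta\}$. We claim that, for each fixed $b>0$, as $\delta\to0$,
\begin{equation}\label{eq:equi}
\bar\kappa(\delta)\to0,\qquad \sup_S\E\Phi_\delta(G)\to0,\qquad \sup_S\E\Phi_\delta(Z(b))\to0,
\end{equation}
where $Z$ belongs to the chain for $S$.

Fix $\alpha>0$. By (c) and compactness, $K$ is covered by open sets $U_1,\dots,U_m$ with $w(U_k)\le\alpha$. For small $\delta$, any two points within distance $\delta$ lie in a common $U_k$. Lemma \ref{lem:geometry} then gives $\bar\kappa(\delta)\le4\alpha^2$, which proves the first limit.

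For such $\delta$, the function $\Phi_\delta$ is the largest of $m$ maxima, the $k$th restricted to pairs in $U_k$. Apply \eqref{eq:union}, using Lemma \ref{lem:geometry} for $v$ and $\Lambda$, and \eqref{eq:upper} for the Poisson means:
\begin{align*}
\E\Phi_\delta(G)&\le4\alpha+C\sqrt{\bar\kappa(\delta)\log(2m)},\\
\E\Phi_\delta(Z(b))&\le C(\sqrt b\,\alpha+\alpha^2)+C\sqrt{b\,\bar\kappa(\delta)\log(2m)}+C\bar\kappa(\delta)\log(2m).
\end{align*}
Letting $\delta\to0$ and then $\alpha\to0$ proves \eqref{eq:equi}.

Let $S$ increase to a countable dense set $D\subseteq K$. The second limit in \eqref{eq:equi} shows that $G$ is almost surely uniformly continuous on $D$. The first shows that $G$ is continuous in probability on $K$. So the continuous extension from $D$ is a version of $G$. \qed

\subsection{Proof that (c) implies (a)}

Since (c) implies (b), we have $\bar w:=\E\sup_{K\cup\{*\}}G<\infty$. Fix $0<s<b$ and $\lambda>0$, and put $\theta_s=\inf\{t:\hat L^*_t\ge s\}$. Consider the chain for a finite $S\subseteq D$.

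If $\sigma_b\le I_{\theta_s}$, then $\osc\ell(\sigma_b)\ge b-s$, and \eqref{eq:osc} bounds the probability of this event. Otherwise, \eqref{eq:Mdiff} gives
\[
\max_{t\le\theta_s}\Phi_\delta(\hat L_t)\le\sup_{t\le\sigma_b}\Phi_\delta(M(t))+\bar\kappa(\delta).
\]
The process $\Phi_\delta(M(t))$ is a nonnegative submartingale, and $\sigma_b\le b$. Doob's inequality and Lemma \ref{lem:tape} therefore yield
\[
\Pr\Big[\max_{t\le\theta_s}\Phi_\delta(\hat L_t)>\lambda+\bar\kappa(\delta)\Big]
\le\frac{C(b\bar w^2+\bar w^4)}{(b-s)^2}+\frac{\E\Phi_\delta(Z(b))}{\lambda}.
\]
Let $S$ increase to $D$, then let $\delta\to0$ using \eqref{eq:equi}, and then let $b\to\infty$. It follows that, almost surely, $x\mapsto\hat L^x$ is uniformly continuous from $D$ to $C[0,\theta_s]$ for every integer $s$.

Since $\theta_s\to\infty$, the first cycle is contained in one of these intervals. So $x\mapsto L^{(1),x}$ is almost surely uniformly continuous from $D$ to $C[0,\zeta_1]$. As $\zeta_1$ is unbounded and independent of $X^{(1)}$, the same holds with $C[0,T]$ for every $T$.

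Extend by continuity to $K$. The resulting field is continuous on $[0,\infty)\times K$. For any $x\in K$, the same argument applied to $D\cup\{x\}$ shows that the extension agrees almost surely with $L^{(1),x}$. It is therefore a version of the local times, and Theorem \ref{thm:main} is proved. \qed

\section{On the Normalization, and Proof of Corollary \ref{cor:metric}}\label{app:norm}

We first justify the claim made after \eqref{eq:norm}. Suppose that some normalization makes the local times jointly continuous, and let $\zeta$ be an independent exponential time with mean one. Given that it is positive, $L^x_\zeta$ is exponential, being the lifetime of the killed chain on $S=\{x\}$. So
\[
\Pr_\nu[L^x_\zeta>s]=p_xe^{-s/v_x}\qquad(s>0)
\]
for some $p_x,v_x>0$. As $x\to o$, we have $L^x_\zeta\to L^o_\zeta$ almost surely, so these probabilities converge for every $s>0$. Taking two values of $s$ shows that $p_x\to p_o$ and $v_x\to v_o$. Thus $\E_\nu L^x_\zeta=p_xv_x$ is continuous and positive. Dividing by it gives the normalization \eqref{eq:norm} and preserves joint continuity.

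\begin{proof}[Proof of Corollary \ref{cor:metric}]
Let $o\in K$ be the starting point. Assumption \ref{ass} holds because $u(o,\cdot)>0$. Passing to \eqref{eq:norm} divides $L^x$ by the continuous positive function $u(o,x)$. This does not affect joint continuity, and it leaves $u$ continuous and positive. By \eqref{eq:kappa},
\[
\kappa(x,y)=u(x,x)\big(1-\psi(y,x)\big)+u(y,y)\big(1-\psi(x,y)\big).
\]
For $p,q\in[0,1]$, we have $\max\{1-p,1-q\}\le1-pq\le(1-p)+(1-q)$. Also, $u(x,x)$ is bounded above and away from zero on $K$. So the canonical distance $\sqrt{2\kappa}$ of $G$ lies between two constant multiples of $d$, and \eqref{eq:mm} holds for one of these distances exactly when it holds for the other.

The canonical distance is continuous on $K\times K$. It is positive off the diagonal, because $\kappa$ is a commute time. Since $K$ is compact, it induces the same topology as $\rho$. The corollary now follows from Theorem \ref{thm:main} and Lemma \ref{lem:tal}(ii).
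\end{proof}

\end{document}
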